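\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Convergence Proof for Graph Denoising with Framelet Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
The \textsc{DoT} scheme of Zhou, Li, Zheng, Wang and Gao denoises the features and the structure of a graph by the alternating direction method of multipliers (ADMM). Its convergence theorem asserts bounded iterates, first-order conditions at an accumulation point, and convergence of the primal variables. The theorem cannot be proved as printed. Even after two necessary corrections to its statement, it fails when all four penalty parameters are capped, and it fails when none is. This paper gives a short proof of all three conclusions when the framelet penalty is uncapped and the adjacency penalty is capped. The updates are unchanged, and the original assumption of bounded features is removed. The proof rests on two inequalities. We also prove the parts of the theorem that remain true in the other two regimes.
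\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}
\IEEEPARstart{N}{oise} in a graph affects both the values on its nodes and the links between them. The \textsc{DoT} scheme \cite{zhou} treats the two together. It asks for features $U$ with sparse framelet coefficients and for a sparse adjacency matrix $Z$ with $U\approx ZU$. The model is optimized by ADMM \cite{gabay}, with four penalty parameters that grow geometrically up to their caps. As the constraint is bilinear, convex theory does not apply directly.

The main result of \cite{zhou}, its Theorem~3, is a convergence guarantee for this scheme. Its proof follows the value of the augmented Lagrangian and then estimates the primal sequences one at a time. The update rule has caps, but the proof sends every penalty to infinity. This raises a first question: \textbf{\textit{For which penalties is the convergence theorem true?}} The length of the argument raises a second: \textbf{\textit{Can its three claims be obtained from one simple mechanism?}}

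We answer both by separating the features from the structure. A growing framelet penalty forces $U$ to settle at a geometric rate. The remaining variables then follow a convex ADMM with summable errors. If the adjacency penalty is capped, one squared distance controls them and yields all three claims.

Our theorem therefore has a hypothesis on the caps that the printed one lacks, and we do not claim the printed statement. Explicit examples show that neither half of this hypothesis can be dropped. Table~\ref{tab:summary} collects the results.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:scheme} fixes the scheme and states the theorems, and Section~\ref{sec:examples} gives the counterexamples. Section~\ref{sec:conclusion} concludes. The whole proof of the main theorem is Appendix~\ref{app:main}, which uses only the optimality conditions of Appendix~\ref{app:update}.

\begin{table}[t]
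\caption{The three claims, with the corrections of Remark~\ref{rem:corrections} and with bounded $U^{(t)}$. The threshold $\rho_c$ is defined in \eqref{eq:rhoc}.}
\label{tab:summary}
\centering
\begin{tabular}{lccc}
\toprule
Penalties & Claim 1) & Claim 2) & Claim 3)\\
\midrule
$\mu_2$ uncapped, $\mu_4$ capped & true & true & true\\
all capped & true & false & false\\
none capped, $\rho<\rho_c$ & true & false & true\\
none capped, $\rho>\rho_c$ & false & false & true\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}
\subsection{ADMM with Growing Penalties}
The only earlier argument for the theorem that we know is \cite[Appendix~B]{zhou}. It bounds multipliers by recognizing them as subgradients of norms, as in \cite{lin,kang}, and we keep this observation. Two of its other steps are invalid. The optimality condition for $Z^{(t+1)}$ is written with $Y^{(t+1)}$, although the update uses $Y^{(t)}$. The Cauchy property of $Y^{(t)}$ is derived from $\|A\|\le\|A\one\|$, which fails for every nonzero $A$ with zero row sums.

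That geometric penalties give summable increments is the idea behind the fixed-point analysis of plug-and-play ADMM \cite{chan,gavaskar}. We apply it to the features. Its price is also known. Lin, Chen and Ma \cite[Theorem~3]{lin} show for robust PCA that such penalties can prevent optimality, and Case~2 below is an instance of this effect. Kang, Peng and Cheng \cite{kang} obtain stationarity in a subspace clustering model by assuming that the increments multiplied by the penalty tend to zero.

\subsection{Convex and Nonconvex ADMM}
The squared distance we use is the classical Lyapunov function of convex ADMM \cite[Appendix~A]{boyd}. Summable errors and variable penalties are treated in \cite{eckstein,he}, and our last step is the usual quasi-Fej\'er argument \cite{combettes}. What we add is the reduction of \textsc{DoT} to this setting, where the error comes from a moving constraint matrix. No convergence theorem is quoted in our proofs.

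General nonconvex results \cite{wang,gao} require a large penalty and a suitable smooth block, and they do not cover \textsc{DoT}. Nonconvergent orbits are known for other multi-block or nonconvex ADMM schemes \cite{chen,xu,xie}.

\section{The Denoising Scheme and Its Convergence}\label{sec:scheme}
\subsection{ADMM Denoising Model}
\subsubsection{Objective Function}
Consider a graph with $N\ge2$ nodes, degree matrix $D=\diag(d_1,\dots,d_N)$ and input $X\in\R^{N\times d}$. The matrix $\W$ stacks the framelet operators $\W_{k,l}$. The frame is tight, that is, $\W^\top\W=I$. Unmarked norms and inner products are Frobenius, and $A_i$ is the $i$th row of a primal variable $A$. For weights $\lambda_1,\lambda_2,\nu_{k,l}\ge0$, put
\begin{align*}
f(Z)&=\|Z\|_1\ \text{ if }\diag(Z)=0,\quad +\infty\ \text{ otherwise},\\
g(E)&=\lambda_1\textstyle\sum_i d_i\|E_i\|,\\
h(Q)&=\textstyle\sum_{k,l}\nu_{k,l}\sum_i d_i\|(Q_{k,l})_i\|_1 .
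\end{align*}
The model minimizes
\[
F=f(Z)+g(E)+h(Q)+\tfrac{\lambda_2}{2}\ip{U-X}{D(U-X)}
\]
subject to the vanishing of the residuals
\begin{align*}
R_1&=U-YU-E, & R_2&=Q-\W U,\\
R_3&=Y\one-\one, & R_4&=Y-Z.
\end{align*}
Its augmented Lagrangian is
\[
\mathcal L=F+\sum_{i=1}^4\Bigl(\ip{\Lambda_i}{R_i}+\frac{\mu_i}{2}\|R_i\|^2\Bigr).
\]

\subsubsection{Update Scheme}
Fix $\rho>1$, initial penalties $\mu_i^{(0)}>0$ and caps $\mu_{i,\max}\in[\mu_i^{(0)},\infty]$. The initial variables are arbitrary. For any sequence we abbreviate $A=A^{(t)}$, $A^+=A^{(t+1)}$ and $\Delta A=A^+-A$.

One iteration minimizes $\mathcal L$ over $U$, then $Z$, then $(E,Y)$, then $Q$. Each subproblem is strongly convex. The iteration ends with
\begin{equation}\label{eq:dual}
\Delta\Lambda_i=\mu_iR_i^+,\qquad \mu_i^+=\min(\rho\mu_i,\mu_{i,\max}).
\end{equation}
With $L=I-Y$, the primal updates are equivalent to
\begin{gather}
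\begin{aligned}
&\lambda_2D(U^+-X)+(\mu_1L^\top L+\mu_2I)\Delta U\\
&\quad=\W^\top(\Lambda_2+\mu_2R_2)-L^\top(\Lambda_1+\mu_1R_1),
\end{aligned}\label{eq:U}\\
\Lambda_4^+-\mu_4\Delta Y\in\partial f(Z^+),\label{eq:Z}\\
\Lambda_1^+\in\partial g(E^+),\qquad-\Lambda_2^+\in\partial h(Q^+),\label{eq:EQ}\\
\Lambda_4^+=\Lambda_1^+(U^+)^\top-\Lambda_3^+\one^\top.\label{eq:Y}
\end{gather}

\begin{remark}\label{rem:scheme}
In \cite{zhou}, the formula for $E^{(t+1)}$ contains $Y^{(t+1)}$ and conversely, and the proof there uses both in that form. This is why $(E,Y)$ is one block. Putting $Y^{(t)}$ into the $E$-update gives a different scheme, which we do not analyze.
\end{remark}

\subsection{Convergence of the Main Algorithm}
Let $\Gamma_t$ be the value of $(U,Z,E,Q,Y,\Lambda_1,\dots,\Lambda_4)$ at iteration $t$. Claims 1)--3) below are those of \cite[Theorem~3]{zhou}, corrected as in Remark~\ref{rem:corrections}.

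\begin{theorem}\label{thm:main}
Suppose $\mu_{2,\max}=\infty$ and $\mu_{4,\max}<\infty$. The other two caps may be finite or infinite. Then:
\begin{enumerate}
\item The sequence $\{\Gamma_t\}$ is bounded.
\item It has an accumulation point, and every accumulation point satisfies
\begin{subequations}\label{eq:K}
\begin{gather}
R_1=0,\quad R_2=0,\quad R_3=0,\quad R_4=0,\label{eq:Ka}\\
\Lambda_1\in\partial g(E),\qquad-\Lambda_2\in\partial h(Q),\label{eq:Kb}\\
\Lambda_4=\Lambda_1U^\top-\Lambda_3\one^\top,\label{eq:Kc}\\
\Lambda_4\in\partial f(Z).\label{eq:Kd}
\end{gather}
\end{subequations}
\item Each of $U^{(t)},Z^{(t)},E^{(t)},Q^{(t)},Y^{(t)}$ converges.
\end{enumerate}
\end{theorem}

By 2) and 3), the primal limit is a critical point in the sense of \eqref{eq:K}. Boundedness of $U^{(t)}$, which is assumed in \cite{zhou}, is here a conclusion. The proof is in Appendix~\ref{app:main}.

\begin{remark}\label{rem:corrections}
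The eight conditions \eqref{eq:K} differ from the printed ones in two places. The term $\Lambda_3\one^\top$ has the sign obtained by differentiating $\mathcal L$. Also, $\partial f$ includes the constraint $\diag(Z)=0$, so \eqref{eq:Kd} says that $(\Lambda_4)_{ij}\in\partial|Z_{ij}|$ for $i\ne j$ only. Case~1 shows that both corrections are forced, whatever the penalties.
\end{remark}

\begin{remark}\label{rem:U}
Neither the list in \cite{zhou} nor \eqref{eq:K} includes stationarity in $U$. It need not hold at the limit; see again Case~1.
\end{remark}

\subsection{Ablation of the Penalty Caps}
We next record what survives when the four caps are treated alike. Define
\begin{equation}\label{eq:rhoc}
\rho_c=1+(N-1)\frac{\mu_3}{\mu_3+\mu_4}>1 .
\end{equation}
This number is independent of $t$ if there are no caps, and it is eventually constant if all caps are finite.

\begin{theorem}\label{thm:ablation}
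(a) If all caps are infinite, then claim 3) holds and the limit satisfies \eqref{eq:Ka}. If moreover $\rho<\rho_c$, then claim 1) holds and every accumulation point satisfies \eqref{eq:Ka}--\eqref{eq:Kc}.

(b) If all caps are finite and $U^{(t)}$ is bounded, then claim 1) holds.
\end{theorem}

The proof is in Appendix~\ref{app:ablation}. For $\mu_3=\mu_4$, the restriction in (a) is only $\rho<(N+1)/2$.

\section{Counterexamples}\label{sec:examples}
\subsection{Common Setup}
All examples use the complete graph, $d=1$ and $\nu_{k,l}=0$, with $Q=\W U$ and $\Lambda_2=0$. We take $\lambda_1d_i=1$, so that $g(E)=\|E\|_1$. Unless stated otherwise, $\lambda_2D=I$. The multiplier $\Lambda_4$ is always defined by \eqref{eq:Kc}. Since the updates are unique, a sequence is an orbit of the scheme as soon as it satisfies \eqref{eq:dual}--\eqref{eq:Y}.

\subsection{Analysis of the Orbits}
\subsubsection{Case 1: The Printed Conditions}
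Let $N=2$, let $Y=Z$ exchange the two nodes, and put $v=(1,-1)^\top$. Then
\[
X=3v,\quad U=\Lambda_1=v,\quad E=2v,\quad\Lambda_3=-2\cdot\one
\]
gives a fixed point for all penalties, with $\Lambda_4=\bigl(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\bigr)$. The printed equation $\Lambda_4=\Lambda_1U^\top+\Lambda_3\one^\top$ fails since $\Lambda_3\ne0$. The printed inclusion $\Lambda_4\in\partial\|Z\|_1$ fails on the diagonal.

For Remark~\ref{rem:U}, keep $Y$ and $Z$, and take $X=E=\Lambda_1=0$, $\Lambda_3=-\one$ and $U=u\one$ with $u^{(0)}=1$. Then $u^+=u/(1+1/\mu_2)$. If $\mu_2$ is uncapped, $u$ has a positive limit, whereas stationarity in $U$ requires $u=0$.

\subsubsection{Case 2: Stalling without a Cap on $\mu_4$}
Let $N=3$ and let $\Pi$ be a cyclic permutation matrix. Set $X$, $U$, $E$ and all multipliers to zero, and put
\[
Y^{(t)}=Z^{(t)}=y_t\Pi+(1-y_t)\Pi^2,\quad y_t=2+\sum_{s\ge t}\frac1{\mu_4^{(s)}}.
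\]
All residuals vanish, and $-\mu_4\Delta Y=\Pi-\Pi^2\in\partial f(Z^+)$. So this is an orbit. Its limit has $Z=2\Pi-\Pi^2$ and $\Lambda_4=0$, which violates \eqref{eq:Kd}. Claim 2) thus fails for every $\rho>1$ and every choice of the other caps.

\subsubsection{Case 3: Rotation with All Caps Finite}
Let $N=9$ and $\lambda_2D=\frac14I$, and start the penalties at their caps $(\mu_1,\dots,\mu_4)=(12,\frac14,1,1)$. In the plane
\[
\{(a,a,b,b,c,c,0,0,0)^\top: a+b+c=0\},
\]
let $\xi_t$, $t\in\mathbb Z$, have length $\frac13$ and rotate by $\arccos\frac34$ at each step. The differences $\eta_t=\xi_t-\xi_{t-1}$ satisfy
\begin{gather*}
\|\eta_t\|^2=\tfrac1{18},\quad\ip{\eta_t}{\xi_t}=\tfrac1{36},\quad\ip{\eta_t}{\eta_{t+1}}=\tfrac1{24},\\
\xi_{t+1}+\eta_{t+1}=2\eta_t .
\end{gather*}
Write $e_j$ for the standard basis vectors. Let the first eight rows of $Z$ exchange the nodes within the pairs $(1,2)$, $(3,4)$, $(5,6)$, $(7,8)$, and let its last row be $e_7^\top$. Put
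\begin{gather*}
X=-e_7+e_8+4e_9,\qquad U^{(t)}=\xi_t+e_7+e_8+2e_9,\\
Y^{(t)}=Z+e_9\eta_t^\top,\qquad E=\tfrac{35}{36}e_9,\\
\Lambda_1=e_9,\qquad\Lambda_3=e_9-\one .
\end{gather*}
Then $R_1$, $R_2$ and $R_3$ vanish. The first eight rows of $\Lambda_4$ equal $\one^\top$ and the last is $U^\top$. Hence \eqref{eq:dual}, \eqref{eq:EQ} and \eqref{eq:Y} hold.

The last row of $\Lambda_4^+-\Delta Y$ is $(U^{(t)}+\eta_t)^\top$. Its first eight entries lie in $[-1,1]$ and its seventh is $1$, so \eqref{eq:Z} holds. Finally, $L\Delta U=-e_9/24$ and $L^\top e_9=e_9-e_7-\eta_t$. Thus \eqref{eq:U} reads
\[
\tfrac14(\xi_{t+1}+2e_7-2e_9)+\tfrac14\eta_{t+1}+\tfrac12(e_9-e_7-\eta_t)=0,
\]
which is true.

On this orbit $U^{(t)}$ is bounded and does not converge. Also $\|Y-Z\|^2=\frac1{18}$ throughout, so no accumulation point is feasible. Claims 2) and 3) both fail.

\subsubsection{Case 4: Unbounded Multipliers without Caps}
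Let $\rho>\rho_c$ and $X=0$, and start from $U=E=\Lambda_1=0$. These variables stay zero. The recurrence \eqref{eq:rec} of Appendix~\ref{app:ablation} for $a_t=\Lambda_3^{(t)}$ then holds for all $t\ge1$. Its right side comes only from the off-diagonal subgradients in \eqref{eq:Z}, so its entries are at most $N-1$ in modulus. As shown there, both characteristic roots $x_1,x_2$ have modulus above $1$.

Every bounded scalar sequence $b_t$ satisfies
\[
(|x|-1)\sup_t|b_t|\le\sup_t|b_{t+1}-xb_t| .
\]
Applying this twice shows that a bounded orbit must have
\[
(|x_1|-1)(|x_2|-1)\|a_0\|_\infty\le N-1 .
\]
Any larger $\Lambda_3^{(0)}$ therefore violates claim 1).

\section{Conclusion}\label{sec:conclusion}
Two penalties of \textsc{DoT} play opposite roles in its convergence. Growth of $\mu_2$ makes the features settle, and a cap on $\mu_4$ lets the adjacency matrix reach its optimality condition. With both in place, the three claims of \cite{zhou} follow from one increment bound and one distance inequality. Dropping either requirement admits a counterexample.

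\appendices

\section{The Optimality Conditions in Detail}\label{app:update}
At the $U$-update, the first two residuals equal $R_1+L\Delta U$ and $R_2-\W\Delta U$. Setting the gradient of $\mathcal L$ to zero and using $\W^\top\W=I$ gives \eqref{eq:U}. The $Z$-update gives $\Lambda_4+\mu_4(Y-Z^+)\in\partial f(Z^+)$, which is \eqref{eq:Z} by \eqref{eq:dual}. At the updates of $(E,Y)$ and $Q$, every residual involved already has its new value. Substituting $\Lambda_i+\mu_iR_i^+=\Lambda_i^+$ in their optimality conditions gives \eqref{eq:EQ} and \eqref{eq:Y}.

Solving these relations for the new variables recovers the exact formulas of \cite[Appendix~A]{zhou}. The row threshold for $E$ is $\lambda_1d_i/\mu_1$, and it is printed there as $1/\mu_1$. Our proofs cover either choice of weights in $g$, and the two agree in Section~\ref{sec:examples}.

We use the following standard facts \cite[Sections~23, 24 and 27]{rock}. The subdifferential of a closed proper convex function is monotone and has a closed graph. For finite convex functions it obeys the sum rule and the affine chain rule, and at a minimizer over an affine set it contains a vector normal to that set.

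\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Throughout, $t$ is large, so $\mu_4$ is constant. The letter $C$ denotes constants independent of $t$.

\medskip\noindent\textit{Step 0: The features settle.}

Since $g$ and $h$ are Lipschitz, \eqref{eq:EQ} bounds $\Lambda_1$ and $\Lambda_2$. By \eqref{eq:dual}, $\|\mu_i^+R_i^+\|\le\rho\|\Delta\Lambda_i\|$, so $\mu_1R_1$ and $\mu_2R_2$ are bounded too. The inner product of \eqref{eq:U} with $\Delta U$ now gives
\[
\mu_1\|L\Delta U\|^2+\mu_2\|\Delta U\|^2\le C\|L\Delta U\|+C(1+\|U\|)\|\Delta U\| .
\]
The terms with $L$ are absorbed by $Cs-\mu_1s^2\le C^2/(4\mu_1^{(0)})$. Solving the remaining quadratic inequality, with $\mu_2=\mu_2^{(0)}\rho^t$, gives
\begin{equation}\label{eq:first}
\|\Delta U\|\le C\rho^{-t/2}(1+\|U\|).
\end{equation}
As $\prod_t(1+C\rho^{-t/2})<\infty$, the sequence $U$ is bounded. By \eqref{eq:first} again, it has a limit $U_*$, and $\|U-U_*\|\le C\rho^{-t/2}$. Since $R_2\to0$, also $Q\to\W U_*$.

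\medskip\noindent\textit{Step 1: Claim 1).}

Call $(\bar Z,\bar E,\bar Y,\bar\Lambda_1,\bar\Lambda_3,\bar\Lambda_4)$ a \emph{reference point} if, with $U=U_*$, it satisfies the conditions in \eqref{eq:K} that do not involve $Q$.

One exists. The coercive convex function $\|Z\|_1+g(U_*-ZU_*)$ has a minimizer $\bar Z$ on the affine set $\{\diag(Z)=0,\ Z\one=\one\}$, which is nonempty as $N\ge2$. Put $\bar Y=\bar Z$ and $\bar E=U_*-\bar ZU_*$. Optimality gives $S\in\partial\|\bar Z\|_1$, $\bar\Lambda_1\in\partial g(\bar E)$ and a vector $\bar\Lambda_3$ such that $S-\bar\Lambda_1U_*^\top+\bar\Lambda_3\one^\top$ is diagonal. Define $\bar\Lambda_4$ by \eqref{eq:Kc}. It agrees with $S$ off the diagonal, so \eqref{eq:Kd} holds.

Fix any reference point and consider the squared distance
\[
V=\mu_4\|Y-\bar Y\|^2+\sum_i\|\Lambda_i-\bar\Lambda_i\|^2/\mu_i ,
\]
where sums over $i$ run through $1,3,4$. Write $\delta A=A^+-\bar A$ and $P=U^+-U_*$. The definitions of the residuals and \eqref{eq:Y} give
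\begin{align*}
\delta Z&=\delta Y-R_4^+,\qquad\qquad\delta Y\one=R_3^+,\\
\delta E&=(I-\bar Y)P-\delta Y\,U^+-R_1^+,\\
\delta\Lambda_4&=\delta\Lambda_1(U^+)^\top+\bar\Lambda_1P^\top-\delta\Lambda_3\one^\top .
\end{align*}
By \eqref{eq:Z}, \eqref{eq:EQ} and the monotonicity of $\partial f$ and $\partial g$,
\[
0\le\ip{\delta\Lambda_4-\mu_4\Delta Y}{\delta Z}+\ip{\delta\Lambda_1}{\delta E}.
\]
Substitute the four identities. The two terms $\pm\ip{\delta\Lambda_1}{\delta Y\,U^+}$ cancel, leaving
\begin{multline}\label{eq:mono}
\sum_i\ip{\delta\Lambda_i}{R_i^+}+\mu_4\ip{\Delta Y}{\delta Y-R_4^+}\\
\le\ip{\bar\Lambda_1}{\delta Y\,P}+\ip{\delta\Lambda_1}{(I-\bar Y)P}.
\end{multline}
As $\Lambda_1$ is bounded, the right side is at most $\frac12\varepsilon_t(1+V^+)$ with $\varepsilon_t=C\rho^{-t/2}$. On the other hand, the weights $1/\mu_i$ do not increase, so expanding the squares with \eqref{eq:dual} gives
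\begin{align*}
V^+-V\le{}&2\mu_4\ip{\Delta Y}{\delta Y}-\mu_4\|\Delta Y\|^2\\
&+\sum_i\bigl(2\ip{\delta\Lambda_i}{R_i^+}-\mu_i\|R_i^+\|^2\bigr).
\end{align*}
Combining this with \eqref{eq:mono}, we obtain
\begin{equation}\label{eq:second}
V^++B_t\le V+\varepsilon_t(1+V^+),
\end{equation}
where
\[
B_t=\mu_4\|\Delta Y-R_4^+\|^2+\mu_1\|R_1^+\|^2+\mu_3\|R_3^+\|^2 .
\]
In particular $1+V^+\le(1+V)/(1-\varepsilon_t)$, so $V$ is bounded. The error in \eqref{eq:second} is then summable. Hence \emph{$V$ converges and $B_t\to0$}.

The bound on $V$ bounds $Y$ and $\Lambda_4$, and then \eqref{eq:Y} bounds $\Lambda_3$. By \eqref{eq:dual} the residuals are bounded, and so are
\begin{equation}\label{eq:ZE}
Z=Y-R_4,\qquad E=U-YU-R_1 .
\end{equation}
With Step~0, this proves claim 1).

\medskip\noindent\textit{Step 2: Claim 2).}

Since $B_t\to0$, the sequences $R_1$, $R_3$ and $\Delta Y-R_4^+$ tend to zero. With claim 1), $U\to U_*$ and \eqref{eq:Y}, this gives
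\begin{gather*}
\Delta Y\one=o(1),\qquad\Delta E=-\Delta Y\,U_*+o(1),\\
\Delta\Lambda_4=\Delta\Lambda_1U_*^\top-\Delta\Lambda_3\one^\top+o(1).
\end{gather*}
By the monotonicity of $\partial g$, it follows that
\begin{align*}
\mu_4\ip{\Delta Y}{R_4^+}&=\ip{\Delta Y}{\Delta\Lambda_4}\\
&=-\ip{\Delta E}{\Delta\Lambda_1}+o(1)\le o(1).
\end{align*}
Therefore
\[
\|\Delta Y\|^2+\|R_4^+\|^2=\|\Delta Y-R_4^+\|^2+2\ip{\Delta Y}{R_4^+}\to0 .
\]
All four residuals and $\mu_4\Delta Y$ thus tend to zero. Accumulation points exist by claim 1). Passing to the limit in \eqref{eq:Z}--\eqref{eq:Y} shows that each of them satisfies \eqref{eq:K}.

\medskip\noindent\textit{Step 3: Claim 3).}

By claim 2), an accumulation point may serve as the reference point in Step~1. The corresponding $V$ converges, and it tends to zero along a subsequence. So $V\to0$ and $Y$ converges. By \eqref{eq:ZE}, $Z$ and $E$ converge too, and Step~0 covers $U$ and $Q$.\hfill$\blacksquare$

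\section{Proof of Theorem~\ref{thm:ablation}}\label{app:ablation}
\noindent\textit{Step 1: A recurrence for $\Lambda_3$.}

In (a), Step~0 of Appendix~\ref{app:main} applies, since it does not involve $\mu_4$. So in both parts $U$, $\Lambda_1$ and $\Lambda_2$ are bounded. For large $t$ we have $\mu_i^+=r\mu_i$, with $r=\rho$ in (a) and $r=1$ in (b).

Put $a_t=\Lambda_3^{(t)}$. By \eqref{eq:Y}, $\Lambda_4=-a_t\one^\top+O(1)$. Then \eqref{eq:Z} gives
\begin{equation}\label{eq:off}
\mu_4\Delta Y_{ij}=-(a_{t+1})_i+O(1),\qquad j\ne i .
\end{equation}
On the diagonal $Y$ agrees with $R_4$, so by \eqref{eq:dual}
\[
\mu_4Y_{ii}^+=(\Delta\Lambda_4)_{ii}=-\mu_3(R_3^+)_i+O(1).
\]
Subtracting $r$ times the same relation at the previous index gives $\mu_4\Delta Y_{ii}=-\mu_3(\Delta R_3)_i+O(1)$. Sum over each row, using $\Delta Y\one=\Delta R_3$:
\[
(\mu_3+\mu_4)\Delta R_3+(N-1)a_{t+1}=O(1).
\]
Since $\mu_3\Delta R_3=a_{t+1}-a_t-r(a_t-a_{t-1})$, this is
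\begin{equation}\label{eq:rec}
\rho_ca_{t+1}-(1+r)a_t+ra_{t-1}=O(1).
\end{equation}
Its characteristic polynomial is
\[
(\rho_c-1)x^2+(x-1)(x-r).
\]
Real roots lie strictly between $1$ and $r$, and the product of the two roots is $r/\rho_c$. Nonreal roots thus have modulus $\sqrt{r/\rho_c}$. It follows that both moduli are below $r$, that both are below $1$ if $r<\rho_c$, and that both exceed $1$ if $r>\rho_c$. By variation of constants, $a_t=O(\theta^t)$ for every $\theta\ge1$ that exceeds both moduli. The same bound then holds for all four multipliers.

\medskip\noindent\textit{Step 2: Part (a).}

Choose such a $\theta<\rho$. By \eqref{eq:dual} and \eqref{eq:off}, the residuals and the off-diagonal entries of $\Delta Y$ are $O((\theta/\rho)^t)$. The diagonal of $Y$ tends to zero with $R_4$. So $Y$ converges, $Z$ and $E$ converge by \eqref{eq:ZE}, and the limit satisfies \eqref{eq:Ka}. If $\rho<\rho_c$, we may take $\theta=1$, which gives claim 1). Limits in \eqref{eq:EQ} and \eqref{eq:Y} give \eqref{eq:Kb} and \eqref{eq:Kc}.

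\medskip\noindent\textit{Step 3: Part (b).}

Here $r=1<\rho_c$, so the multipliers, the residuals and $\Delta Y$ are bounded. It remains to bound $Y$. By \eqref{eq:Z} and \eqref{eq:EQ},
\[
\|Z^+\|_1=\ip{\Lambda_4^+-\mu_4\Delta Y}{Z^+},\qquad\ip{\Lambda_1^+}{E^+}\ge0 .
\]
Together with \eqref{eq:ZE}, \eqref{eq:Y} and $Y\one=\one+R_3$, these give
\begin{align*}
\|Y^+\|+\mu_4\ip{\Delta Y}{Y^+}&\le\ip{\Lambda_4^+}{Y^+}+O(1)\\
&=-\ip{\Lambda_1^+}{E^+}+O(1)\le C .
\end{align*}
So either $\|Y^+\|\le C$, or $\ip{\Delta Y}{Y^+}<0$ and hence $\|Y^+\|<\|Y\|$. By induction $Y$ is bounded.\hfill$\blacksquare$

\end{document}
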